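# Nearly Optimal Topological Planar Routing in Switchboxes and Channels with About Twice the Layers

Claude

*Autonomous unpublished manuscript*

*Abstract*—The $k$-layer topological planar routing problem asks for a heaviest set of nets that can be routed in $k$ layers without vias or crossings. The iterative-peeling algorithm of Cong, Hossain, and Sherwani guarantees about 63.2% of the optimal weight, and about 86.5% if it is allowed $2k$ layers. We show that in switchboxes and channels, about $2k$ layers recover nearly all of it. For $k$ above an absolute constant, our randomized polynomial-time algorithm uses $2k+O(k^{18/19}\log k)$ layers, and its expected weight is at least $1-\exp(-k^{1/19})$ times the $k$-layer optimum. Nets may have any number of terminals and arbitrary positive weights. We also show that extra layers are necessary. For multiterminal nets and $k$ part of the input, it is NP-hard to attain 76.9% with $k$ layers. It is also NP-hard to come arbitrarily close to 100% with $tk$ layers, for any fixed $t<1+1/e$.

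## I. INTRODUCTION

A net that stays in one routing layer needs no vias, and once nets are assigned to layers, each layer can be routed separately. This leads to the $k$-layer topological planar routing problem ($k$-TPR), which seeks a heaviest set of nets that splits into $k$ crossing-free layers. We study how much of the optimal weight an efficient algorithm can recover, and how many layers it needs to do so. There are three reasons for the question.

1) A guarantee of 63.2% may leave more than a third of the attainable weight unrouted. One would like to know what it costs in layers to close this gap.

2) Routing all nets in few layers is the extreme case of the same tradeoff.

3) In a switchbox, $k$-TPR is the maximum weight $k$-colorable subgraph problem for polygon-circle graphs. This class contains the circle, circular-arc, and chordal graphs [2].

The switchbox problem is NP-hard already for two layers [3], [4], while one layer can be optimized by dynamic programming [1], [5]. Cong, Hossain, and Sherwani [1] repeatedly peel off a heaviest single layer and obtain the ratio $1-(1-1/k)^k>1-1/e$. With $K$ layers, their argument gives $1-(1-1/k)^K$ times the $k$-layer optimum. Thus it needs about $k\ln(1/\varepsilon)$ layers to reach $1-\varepsilon$. We know of no better published tradeoff for general switchboxes and large $k$.

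For routing all two-terminal nets, that is, for coloring circle graphs, the published approximation factors are logarithmic [6], [7]. Tanaka and Matsui [8] give a compact linear program for the fractional chromatic number of a circle graph. For circular-arc graphs that need many colors, Kumar [9] obtains the factor $1+1/e+o(1)$.

In this paper, we show that for switchboxes and channels, $(2+o(1))k$ layers suffice for a $1-o(1)$ fraction of the $k$-layer optimum, as $k\to\infty$. The algorithm is randomized. It also routes all $n$ nets in $2+o(1)$ times the minimum number of layers, provided this minimum is at least $(2\ln n)^{19}$. For multiterminal nets and unbounded $k$, we show that the factor $2$ cannot be lowered below $1+1/e$ unless NP = RP.

Our improvement is in the tradeoff between layers and weight. It does not raise the worst-case ratio when the algorithm and the optimum both have exactly $k$ layers. Unlike [1], it does not cover regions with interior blocks.

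Section II gives the definitions, and Section III presents the algorithm and its guarantee. Section IV analyzes the rounding procedure. Section V proves the lower bounds, and Section VI lists open problems.

## II. FORMULATION OF THE PROBLEM

Number the terminals $1,\dots,m$ along the boundary of the switchbox. The $n$ *nets* are disjoint sets of at least two terminals, and net $a$ has weight $w(a)>0$. Two nets *cross* if there are four terminals that, from left to right, belong alternately to one and to the other. A set of nets is *planar* if no two of them cross. It is *$k$-planar* if it is a union of $k$ planar sets. Let $W_k^*$ be the maximum weight of a $k$-planar set. We may assume $k\le n$, since otherwise every net can have its own layer.

The *span* of $a$ is $I(a)=[\min a,\max a]$, and its *gaps* are the components of $I(a)\setminus a$. If two nets cross, each has a terminal in the span of the other. If they do not, then their spans are disjoint, or the span of one lies in a gap of the other.

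By [1, Lemma 3], the exits of a channel can be ordered in polynomial time so that every set that is $k$-planar under some ordering is $k$-planar under this one. The ordering does not depend on $k$, and it turns the channel into a switchbox. We therefore consider only switchboxes.

A *fractional $k$-routing* is a vector $x$, with $0\le x_a\le1$ for each net $a$, together with a random planar set $P$ such that $\Pr[a\in P]=x_a/k$. The maximum of $\sum_a w(a)x_a$ is at least $W_k^*$, since $P$ may be a uniformly random layer of an optimal solution.

A maximum-weight fractional $k$-routing can be found in polynomial time. Indeed, the single-layer algorithm [1, Section IV-A] optimizes linear functions over the convex hull of the planar sets. The equivalence of optimization and separation [10] then lets us add the constraints $x_a\le 1$, optimize, and write $x/k$ as an explicit convex combination of planar sets.

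## III. OVERVIEW OF THE ALGORITHM

Nets whose spans contain a common point must nest if they share a layer. Choosing layers for them is thus a network flow problem. The difficulty is that the chosen nets leave free intervals, and smaller nets may fit only into particular ones.

We sample many planar sets and cut each one recursively into nested chains of nets. In each sample we keep only alternate generations of chains, which costs the factor two. Skipping a generation makes the free intervals interchangeable: it then suffices that every point is covered by enough of them. We round the flow formed by the kept chains so that these counts are nearly preserved.

**Algorithm:** Alternate-generations

1. Compute an optimal fractional $k$-routing, and draw independent samples $P_1,\dots,P_L$ of its planar set.
2. Build a search tree that cuts the samples into chains (Section IV-A).
3. Activate alternate generations of chains, and form a flow $f$ from them (Sections IV-B and IV-C).
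4. Halve $f$ repeatedly, keeping it integral (Section IV-D).
5. Pack the paths of the resulting flow into layers, discarding nets at overloaded tree nodes (Section IV-E).

The guarantee rests on the following lemma, which is proved in Section IV.

*Lemma 1:* There are absolute constants $k_0$ and $C$ with the following property. Given a fractional $k$-routing $x$ with $k\ge k_0$, Steps 1–5, run with this routing, take polynomial time and route a set of nets in at most $2k+Ck^{18/19}\log k$ layers. Each net $a$ is routed with probability at least $(1-\exp(-k^{1/19}))\,x_a$.

Summing over the nets gives our main result.

*Theorem 1:* For switchboxes and channels and $k\ge k_0$, a randomized polynomial-time algorithm routes, in at most $2k+Ck^{18/19}\log k$ layers, a set of nets of expected weight at least
$$\bigl(1-\exp(-k^{1/19})\bigr)\,W_k^*. \qquad\square$$

For a fixed budget of layers, this strengthens the guarantee of [1] as follows.

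*Corollary 1:* For switchboxes and channels and sufficiently large $K$, a randomized polynomial-time algorithm finds a $K$-planar set that is never lighter than the iterative-peeling solution. For every $k\ge K/2$, its expected weight is at least
$$\bigl(1-O(K^{-1/19}\log K)\bigr)\frac{K}{2k}\,W_k^*.$$

*Proof:* Let $j$ be the largest integer with $2j+Cj^{18/19}\log j\le K$. Then $j=(1-O(K^{-1/19}\log K))K/2$ and $j\le k$. Keeping the $j$ heaviest layers of an optimal solution shows that $W_j^*\ge (j/k)W_k^*$. Apply Theorem 1 with $j$, run iterative peeling with $K$ layers, and return the heavier set. $\square$

TABLE I. Guaranteed fraction of $W_k^*$ as $k\to\infty$

| Layers used | Iterative peeling | Corollary 1 |
|---|---|---|
| $k$ | 63.2% | 63.2% |
| $1.6k$ | 79.8% | 80% |
| $1.8k$ | 83.5% | 90% |
| $2k$ | 86.5% | 100% |

Let $\chi_f$ be the fractional chromatic number of the crossing graph of the nets. It is a lower bound on the number of layers needed to route all of them.

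*Corollary 2:* In a switchbox or channel, all $n$ nets can be routed in $(2+o(1))\max\{\chi_f,(2\ln n)^{19}\}$ layers, in polynomial time and with probability at least $1-1/n$. Here $o(1)$ refers to $n\to\infty$.

*Proof:* Let $k$ be the least integer that is at least $k_0$, $\chi_f$, and $(2\ln n)^{19}$. Then $x=(1,\dots,1)$ is a fractional $k$-routing, and Lemma 1 misses each net with probability at most $n^{-2}$. $\square$

## IV. ROUNDING A FRACTIONAL ROUTING

Throughout this section $k$ is sufficiently large. Let $M=2^\ell$ satisfy $k\le M<2k$, and put
$$H=\lceil k^{1/19}\rceil,\qquad h=\lceil 6\ln k\rceil,\qquad \delta=\exp(-2H),$$
$$p=\frac{1-h/H}{2},\qquad L=\left\lceil \Bigl(1+\frac1H\Bigr)\frac{kM}{p}\right\rceil .$$
Then $h<H$, $L\le3kM\le6k^2$, and $L/M=2k+O(k^{18/19}\log k)$.

If $Y$ is a sum of independent variables with values in $[0,1]$, then $\mathbb E\exp(Y)\le\exp(2\mathbb EY)$. Hence
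$$\Pr[Y>2\mathbb EY+2H]\le\delta. \tag{4.1}$$

### A. Cutting the Samples into Chains

Call the points $\frac12,\frac32,\dots,m+\frac12$ *pillars*. We arrange them in a binary search tree with root $\frac12$. Ancestors and descendants are always proper, and $d(u)$ is the depth of $u$.

The *segment* $S_u$ is the open interval between the nearest ancestors of $u$ on its left and right, with $0$ and $m+1$ as defaults. Its pillars are $u$ and the descendants of $u$. Distinct nodes have disjoint segments unless one is an ancestor of the other.

The *home* of an interval containing a pillar is its unique pillar of least depth. The interval lies in the segment of its home. The home of a net is the home of its span, and it is never the root.

The *room* $J_i(u)$ is the largest open subinterval of $S_u$ that contains $u$ and contains no terminal of a net of $P_i$ whose home is an ancestor of $u$. It has home $u$, and it depends only on $P_i$, $u$, and the ancestors of $u$.

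*Lemma 2:* The tree can be built in polynomial time with the following property. If $u$ is a descendant of $v$ and $d(u)\ge d(v)+h$, then $S_u$ contains no endpoint of any room $J_i(v)$.

*Proof:* Build the tree from the top. After choosing $v$, let $\Pi_v$ consist of the pillars at distance $\frac12$ from a terminal that is an endpoint of some $J_i(v)$. Then $|\Pi_v|\le4L$.

To choose the node for a segment at depth $d$, give each pillar $q$ in it the mass $\sum(3/2)^{d-d(v)}$, summed over the ancestors $v$ with $q\in\Pi_v$. Choose a weighted median. At the root all masses are zero, so $\frac12$ is a valid choice.

By induction, the total mass of a segment is at most $24L$, because $\frac32(12L+4L)=24L$. Since $(3/2)^h>24L$, the segment $S_u$ in the statement contains no pillar of $\Pi_v$. If it contained a terminal endpoint of $J_i(v)$, it would also contain the adjacent pillar on the side of $u$, which is in $\Pi_v$. Nonterminal endpoints of $J_i(v)$ lie outside $S_v$. $\square$

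Delete from $J_i(u)$ the point $u$ and the terminals of the nets of $P_i$ with home $u$. The resulting components that contain a pillar are the *offcuts* of $J_i(u)$.

*Lemma 3:* Fix a sample $P_i$.

(a) Its nets with home $u$ form a chain $a_1,\dots,a_q$, possibly empty, in which $I(a_1)\subset J_i(u)$ and each $I(a_{j+1})$ lies in a gap of $a_j$.

(b) Its rooms form a tree under inclusion, in which the children of a room are its offcuts. Rooms unrelated in this tree are disjoint.

*Proof:* (a) The spans all contain $u$, so they are nested as stated. A net of $P_i$ whose home is an ancestor of $u$ cannot have its span inside $I(a_1)$. Since it does not cross $a_1$, it has no terminal in $I(a_1)$.

(b) Start with $(0,m+1)$ and process the nodes in order of depth. At $u$, delete $u$ and the terminals of the nets of $P_i$ with home $u$. Just before this, the component containing $u$ is $J_i(u)$. By (a), the step changes no other component, and it replaces $J_i(u)$ by its offcuts and some intervals without pillars. Each offcut stays intact until its home is processed, and is then the room of that node. $\square$

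The *generation* of a room is its depth in the tree of Lemma 3(b).

### B. Active Rooms, Lots, and Pools

For each $i$, independently choose uniform $\sigma_i\in\{0,1\}$ and $\theta_i\in\{0,\dots,H-1\}$. The room $J_i(u)$ is *active* if

- $u$ is not the root;
- the generation of the room is congruent to $\sigma_i$ modulo 2; and
- none of $d(u),\dots,d(u)+h-1$ is congruent to $\theta_i$ modulo $H$.

Given the samples, each nonroot room is active with probability $p$. An offcut of an active room is never active.

A *pool* is a pair $Q=(v,\theta)$ of a node and a residue modulo $H$. Its *expiry* $D(Q)$ is the least integer that is at least $d(v)+h$ and congruent to $\theta$. The pool is *open at* $u$ if $u\in S_v$ and $d(u)<D(Q)$. Since $D(Q)<d(v)+2H$, at most $2H^2$ pools are open at any node.

We now define the *lots* of sample $i$ recursively. A lot is an open interval, and a lot with home $v$ belongs to the pool $(v,\theta_i)$. The first lot is $(0,m+1)$, and it is called *fresh*. Let $X$ be a lot in pool $Q$.

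- The *windows* of $X$ are the maximal members of the family of active rooms $J_i(u)\subseteq X$ with $d(u)<D(Q)$. They are pairwise disjoint, and we also call them windows of $Q$.
- Every offcut of a window is a lot.
- Every segment $S_u\subseteq X$ with $d(u)=D(Q)$ that is disjoint from the windows of $X$ is a fresh lot.

The lots in the last two items are the *successors* of $X$. They are disjoint subintervals of $X$ with deeper homes. Thus the lots of a sample form a tree, and a sample has at most one lot in each pool.

A lot is *live at* $u$ if it contains $u$, its pool is open at $u$, and none of its windows with home other than $u$ contains $u$.

*Lemma 4:* Let $Q=(v,\theta)$ be a pool.

(a) Every lot of $Q$ contains $v$. A window of $Q$ does not contain $v$, and its home has depth at most $D(Q)-h\le d(v)+H-1$.

(b) If $u\in S_v$ and $d(u)\ge D(Q)$, then $S_u$ contains no endpoint of a lot or window of $Q$.

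(c) Every active room is a window of exactly one lot of its sample.

(d) For each node $u$, each sample has at most one lot live at $u$.

*Proof:* (a) Suppose sample $i$ has a lot in $Q$. Then $v$ is the root, or $d(v)\equiv\theta_i$, or $J_i(v)$ is an offcut of an active room. In each case $J_i(v)$ is inactive. So the home of a window is a descendant of $v$, and the window avoids $v$. The depth bound follows from the third condition for being active.

(b) A lot of $Q$ is $S_v$ or a room $J_i(v)$, so Lemma 2 settles the lots. A window has a home $u'$ with $d(u')\le d(u)-h$. If $u'$ is an ancestor of $u$, apply Lemma 2. Otherwise $S_{u'}$ and $S_u$ are disjoint open intervals.

(c) Let $J$ be an active room inside a lot $X$ of the same sample, and let $Q$ be the pool of $X$. If $J$ is a window of $X$, it lies in no successor. It suffices to show that otherwise it lies in a successor, which is then unique.

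If $J$ is properly contained in a window, it lies in one of the offcuts of that window. If $J$ lies in no window, its home has depth at least $D(Q)$. It cannot then contain a window, so it is disjoint from all of them. Take $u$ with $d(u)=D(Q)$ and $J\subseteq S_u$. By (b), $S_u$ lies in $X$ and avoids its windows, so it is a successor.

(d) The lots containing $u$ form a chain of successors. Suppose a lot has a successor containing $u$. If the successor is an offcut, it lies in a window that contains $u$ and has a different home. If it is fresh, the pool of the lot is not open at $u$. So only the last lot of the chain can be live. $\square$

### C. The Flow Network

The network has a source, a sink, and a *net arc* $a^-\to a^+$ for each net $a$. For each active room $J=J_i(u)$ with chain $a_1,\dots,a_q$, add new *link arcs*
$$\text{source}\to a_1^-,\quad a_1^+\to a_2^-,\quad\dots,\quad a_q^+\to\text{sink}.$$
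If $q=0$, add one link arc from the source to the sink. Parallel arcs are kept distinct. Let $f$ send one unit along the path of each active room, and write $f(a)$ for the flow on the net arc of $a$. The network is acyclic, because spans shrink along a path.

The first link arc of the room *carries* the window $J$. The link arcs also carry the offcuts of $J$. In order, they carry the pillar-containing components of
$$J\setminus I(a_1),\qquad I(a_j)\setminus\bigl(a_j\cup I(a_{j+1})\bigr)\ \ (j<q),\qquad I(a_q)\setminus(a_q\cup\{u\}).$$
If $q=0$, the single arc carries the pillar-containing components of $J\setminus\{u\}$. Each window and offcut keeps the pool given to it in Section IV-B. By Lemma 4(c), the carried offcuts are exactly the nonfresh lots.

A source–sink path may mix arcs of different samples. Nevertheless, by construction, it has the following property.

**(P)** The path carries one window $J$, with some home $u$, and its nets form a chain in $J$ as in Lemma 3(a). The lots it carries are the pillar-containing components of $J$ after deleting $u$ and the terminals of these nets.

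For a pool $Q$, a point $y$, and a node $u$, define three sets of link arcs:

- $A_Q(y)$: the arcs carrying a lot of $Q$ that contains $y$;
- $B_Q(y)$: the arcs carrying a window of $Q$ that contains $y$;
- $B'_Q(u)$: the arcs of $B_Q(u)$ whose window has home other than $u$.

Call an arc set *thin* if every source–sink path contains at most one of its arcs. All three sets are thin by (P). Each has total flow at most $L$, since each sample contributes at most one arc.

Let $\phi_Q$ be the number of fresh lots of $Q$, over all samples. The windows of a lot are disjoint subintervals of it, so
$$f(B_Q(y))\le \phi_Q+f(A_Q(y)). \tag{4.2}$$
Counting live lots and using Lemma 4(d) gives
$$\sum_{Q\text{ open at }u}\bigl[\phi_Q+f(A_Q(u))-f(B'_Q(u))\bigr]\le L. \tag{4.3}$$

### D. Rounding the Flow

We need an integral flow that behaves like $f/M$, both on net arcs and on thin sets. We obtain it by halving $\ell$ times.

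*Lemma 5:* From a nonnegative integral source–sink flow $g$, one can construct a random nonnegative integral flow $g'$ such that:

(a) $2g'(e)\ge g(e)+y(e)$ on every arc $e$, where $y(e)=0$ if $g(e)$ is even, and $y(e)$ is a uniformly random sign if $g(e)$ is odd;

(b) for every thin set $A$, with $\nu=g(A)$,
$$|2g'(A)-\nu|\le10H^{-3}\nu+12H^{16},$$
except with probability at most $(\nu+2H^7+3)\delta$.

*Proof:* Decompose $g$ into unit paths. Then identify the source with the sink, so that $g$ becomes a circulation. Ignoring directions, the arcs with odd flow have even degree at every vertex. Decompose them into closed trails.

Declare each unit path *spare* independently with probability $\rho=H^{-10}$, and let $g_0$ be the sum of the spare paths. Mark the source and all vertices of spare paths. Cut the trails wherever they pass a marked vertex, and call the results *pieces*. Put each piece, independently and uniformly, into one of $r=2H^7$ groups. Let $E_c$ be the arc set of group $c$.

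The spare paths connect all marked vertices. Let $T$ be a spanning tree of their union with the source. Every odd-degree vertex of $E_c$ is marked, so there is a set $T_c\subseteq T$ for which the multigraph $E_c+T_c$ has even degrees. An Eulerian orientation of it gives a circulation $y_c+z_c$. Here $y_c$ is $\pm1$ on $E_c$, $z_c$ is $\pm1$ on $T_c$, and both vanish elsewhere.

Choose independent random signs $\xi_c$, and put
$$y=\sum_c\xi_cy_c,\qquad z=\sum_c\xi_cz_c,\qquad g'=\frac{g+y+z+rg_0}{2}.$$
Both $g$ and $y+z$ are circulations, and $y\equiv g\pmod 2$. So the arcs where $z$ is odd have even degree at every vertex. They lie in a tree, so there are none. As $r$ is even, $g'$ is integral.

Since $|z|\le r$ on $T$ and $g_0\ge1$ on $T$,
$$0\le z+rg_0\le2rg_0. \tag{4.4}$$
Together with $g+y\ge0$, this shows that $g'$ is nonnegative and proves (a).

For (b), note that $A$ has at most $\nu$ odd arcs, and that no unit path uses two of them. Put $R=2H^{11}$. An odd arc on a spare path is a piece by itself. So if a piece contains $R$ arcs of $A$, then some $R$ arcs, consecutive among the arcs of $A$ on a closed trail, avoid all spare paths. There are at most $\nu$ such runs, and each meets at least $R$ unit paths. This event therefore has probability at most $\nu(1-\rho)^R\le\nu\delta$.

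Suppose it does not occur, and let $n_c=|A\cap E_c|$. Apply (4.1) to each $n_c/R$. Except with probability $r\delta$, all groups satisfy
$$n_c\le 2\nu/r+2HR=\nu H^{-7}+4H^{12}.$$
Hoeffding's inequality for the signs $\xi_c$ then gives, except with probability $2\delta$,
$$y(A)^2\le4H\sum_cn_c^2\le4\nu^2H^{-6}+16\nu H^{13}\le(2\nu H^{-3}+4H^{16})^2.$$
Finally, (4.1) gives $g_0(A)\le2\rho\nu+2H$ except with probability $\delta$. In that case $2rg_0(A)\le8\nu H^{-3}+8H^8$. Combining these bounds with (4.4) proves (b). $\square$

Let $f_0=f$, obtain $f_{j+1}$ from $f_j$ by Lemma 5, and put $F=f_\ell$. Define
$$\Delta=60\ell kH^{-3}+24H^{16}.$$

*Lemma 6:* Given $f$, the following hold.

(a) $\Pr[F(e)\ge1]\ge\min\{f(e),M\}/M$ for every arc $e$.

(b) For every thin set $A$ with $f(A)\le L$, we have $|F(A)-f(A)/M|\le\Delta$, except with probability $k^{O(1)}\delta$.

*Proof:* (a) Let $M_j=M/2^j$, which is even for $j<\ell$. If $f_j(e)\ge M_j$, Lemma 5(a) gives $f_{j+1}(e)\ge M_{j+1}$. Otherwise $(f_j(e)+y(e))/2$ is at most $M_{j+1}$ and has mean $f_j(e)/2$. In both cases
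$$\mathbb E\bigl[\min\{f_{j+1}(e),M_{j+1}\}\mid f_j\bigr]\ge\tfrac12\min\{f_j(e),M_j\}.$$
Iterate, using $M_\ell=1$.

(b) Put $\eta=10H^{-3}$ and $\epsilon_j=|f_j(A)-2^{-j}f(A)|$. Whenever the bound of Lemma 5(b) holds,
$$\epsilon_{j+1}\le\tfrac{1+\eta}{2}\,\epsilon_j+\eta\,2^{-j-1}L+6H^{16}.$$
As $\eta\le\frac12$, induction gives $\epsilon_j\le((1+\eta)^j-1)2^{-j}L+24H^{16}$. In particular $f_j(A)=O(k^2)$, so each round fails with probability $k^{O(1)}\delta$, given that the earlier rounds succeeded. Since $\ell\eta\le1$ and $L/M\le3k$, we get $\epsilon_\ell\le\Delta$. $\square$

To bound the running time, write $|g|$ for the value of a flow. The algorithm gives up, and outputs nothing, if some round has more than $2\rho|g|+2H$ spare paths. By (4.1), this has probability at most $\ell\delta$. Otherwise, (4.4) gives
$$|g'|\le|g|+r|g_0|\le(1+4H^{-3})|g|+4H^8,$$
so all flow values stay polynomial. We analyze the process that never gives up and subtract this probability at the end.

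### E. Assigning the Layers

Decompose $F$ into unit paths. Each path has its own copies of the window and lots that it carries. For each pool $Q=(v,\theta)$, put
$$\psi_Q=\max_y\bigl[F(B_Q(y))-F(A_Q(y))\bigr]\ge0,$$
and add $\psi_Q$ fresh lots equal to $S_v$. From now on, lots and windows mean these copies and these fresh lots. Lemma 4(a) and (b) still apply to them.

*Lemma 7:* The windows of each pool can be placed into its lots so that each window is contained in its lot, and windows in the same lot are disjoint.

*Proof:* Every lot contains $v$ and no window does, so the two sides of $v$ are independent. Process the windows on the left of $v$ in increasing order of their left endpoints. For the current window, let $y$ be its left endpoint plus $\frac14$.

At least as many lots as windows contain $y$. So some lot contains $y$ and holds no earlier window containing $y$. All endpoints are multiples of $\frac12$. Hence this lot contains the whole current window, and its earlier windows lie to the left of it. Place the window there. The right side is symmetric. $\square$

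Give each fresh lot a new *color*. A window takes the color of the lot in which it is placed. The nets and lots on a path take the color of its window. This is well defined, because homes become strictly deeper from a lot to its windows, and from a window to the lots on its path. A net that lies on several paths keeps the color of just one.

By (P) and Lemma 7, the lots and windows of one color form a tree under inclusion, with unrelated members disjoint. Nets on one path do not cross, and the lots on that path avoid their terminals. Consequently, nets of the same color do not cross.

There may be very many colors, but few are needed near any one node. Let $C(u)$ be the set of colors of the nets that have a terminal in $S_u$ and whose home is $u$ or an ancestor of $u$. Put
$$K=\lceil L/M+8H^2\Delta\rceil=2k+O(k^{18/19}\log k).$$

*Lemma 8:* Given the outcome of Steps 1–3, each node $u$ satisfies $|C(u)|\le K$, except with probability $k^{O(1)}2^H\delta$.

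*Proof:* We first show that every color $c\in C(u)$ has a lot live at $u$. The fresh lot of color $c$ is a segment containing a net whose home is $u$ or an ancestor of $u$, so it contains $u$. Let $X$ be the deepest lot of color $c$ containing $u$. No window in $X$ with home other than $u$ contains $u$, since otherwise (P) would give a deeper such lot.

Suppose the pool of $X$ is not open at $u$. Then no window in $X$ has home $u$ either. By Lemma 4(b), $S_u$ lies in $X$ and avoids all windows placed in $X$. But every terminal of color $c$ in $X$ lies in one of these windows. This contradicts $c\in C(u)$, so $X$ is live at $u$.

Counting live lots gives
$$|C(u)|\le\sum_{Q\text{ open at }u}\bigl[\psi_Q+F(A_Q(u))-F(B'_Q(u))\bigr]. \tag{4.5}$$

By Lemma 4(a), the windows and nonfresh lots of one pool are rooms of fewer than $2^H$ nodes. They have at most $2L2^H$ endpoints. So the pools open at $u$ give only $k^{O(1)}2^H$ distinct sets $A_Q(y)$, $B_Q(y)$, and $B'_Q(u)$. Except with the stated probability, the bound of Lemma 6(b) holds for all of them.

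In that case (4.2) gives $\psi_Q\le\phi_Q/M+2\Delta$. Each term of (4.5) is then at most $1/M$ times the corresponding term of (4.3), plus $4\Delta$. There are at most $2H^2$ terms, so $|C(u)|\le K$. $\square$

*Lemma 9:* The colored nets whose home $u$ satisfies $|C(u)|\le K$ can be assigned to $K$ layers without crossings, in polynomial time.

*Proof:* Going down the tree, define a partial injection $\varphi_u$ from $C(u)$ to $\{1,\dots,K\}$. Start with the parent's map restricted to $C(u)$, and extend it as far as possible. If $|C(u)|\le K$, then $\varphi_u$ is defined on all of $C(u)$. Put a net with such a home $u$ and with color $c$ in layer $\varphi_u(c)$.

Let $a$ and $b$ be crossing nets that were assigned layers, with homes $u$ and $v$. Their spans meet, so we may assume that $v$ is $u$ or an ancestor of $u$. Net $b$ has a terminal in $I(a)\subset S_u$. Its color therefore belongs to $C(u')$ for every $u'$ on the tree path from $v$ to $u$, and it has the same image under $\varphi_v$ and $\varphi_u$. The two nets have different colors and $\varphi_u$ is injective, so they get different layers. $\square$

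*Proof of Lemma 1:* We output the nets of Lemma 9. All steps take polynomial time, and $K$ has the required size.

Fix a net $a$ and condition on Steps 1–3. The probability of giving up, or of overloading the home of $a$, is at most some $\beta=k^{O(1)}2^H\delta$. If $f(a)\ge1$, Lemma 6(a) shows that $a$ is routed with probability at least
$$\frac{\min\{f(a),M\}}{M}-\beta\ \ge\ (1-M\beta)\,\frac{\min\{f(a),M\}}{M}.$$
The right side is also a valid lower bound when $f(a)=0$.

Given all the samples, each sample containing $a$ contributes to $f(a)$ independently with probability $p$. Hence $f(a)$ is binomial with parameters $L$ and $px_a/k$. We can generate it by drawing a binomial variable $Z$ with parameters $L$ and $p/k$, and keeping each success with probability $x_a$. When $Z\ge M$, the first $M$ successes keep $Mx_a$ in expectation. Therefore
$$\mathbb E\min\{f(a),M\}\ge Mx_a\Pr[Z\ge M].$$
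Since $\mathbb EZ\ge(1+1/H)M$, the Chernoff bound gives $\Pr[Z<M]\le\exp(-M/(4H^2))\le\delta$.

Thus $a$ is routed with probability at least $(1-M\beta)(1-\delta)x_a$. For large $k$ this is at least $(1-\exp(-H))x_a$. $\square$

## V. LIMITS OF APPROXIMATION

We use the following form of the PCP and parallel repetition theorems [11], [12]; see [13] for the regularity. For every $\kappa>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following problem is NP-hard. The input is a biregular bipartite graph on $U\cup V$, with a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. Labels $\lambda(u)\in\Sigma$ and $\lambda(v)\in\Sigma'$ satisfy the edge if $\pi_{uv}(\lambda(u))=\lambda(v)$. One must decide whether some labeling satisfies all edges, or every labeling satisfies at most a $\kappa$ fraction.

We may assume $|U|=|V|$. To arrange this, replace each vertex of $U$ by $|V|$ copies and each vertex of $V$ by $|U|$ copies, joining all copies of adjacent vertices. Choosing one copy of each vertex at random shows that the optimum does not change. The graph is now regular, so its edges split into perfect matchings $\mu_1,\dots,\mu_d:U\to V$.

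Consider words of length $T\ge2$ over $k$ symbols. The *coverage* of a family of words is the fraction of the $kT$ pairs (position, symbol) that occur in it. The next lemma adapts Feige's reduction for maximum coverage [13].

*Lemma 10:* For every $\varepsilon>0$, given a list of words, it is NP-hard to distinguish the following cases:

(i) some $k$ words have coverage 1;

(ii) for every $s\le2$, any $sk$ words have coverage at most $1-e^{-s}+\varepsilon$.

*Proof:* Fix a large constant $q$. The symbols are the pairs in $V\times\mathbb Z_q$, so $k=q|U|$. A position is a pair of functions $\tau:\mathbb Z_q\to\{1,\dots,d\}$ and $z:\Sigma'\to\mathbb Z_q$. For each $(u,j,\lambda)\in U\times\mathbb Z_q\times\Sigma$ there is a word. Its symbol at $(\tau,z)$ is
$$\bigl(v,\ j+z(\pi_{uv}(\lambda))\bigr),\qquad\text{where } v=\mu_{\tau(j)}(u).$$

Suppose a labeling satisfies all edges, and take the $k$ words $(u,j,\lambda(u))$. At position $(\tau,z)$, the symbol $(v,c)$ occurs in the word with $j=c-z(\lambda(v))$ and $u=\mu_{\tau(j)}^{-1}(v)$. This gives (i).

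Now suppose the optimum is at most $\kappa$. Take $sk$ words, and let $\Lambda(u,j)$ be the set of labels they use with $(u,j)$. Choose $\tau$ and $v$ uniformly. Given $v$, the vertices $u_j=\mu_{\tau(j)}^{-1}(v)$ are independent uniform neighbors of $v$. The sum $Y=\sum_j|\Lambda(u_j,j)|$ has mean $sq$, so it exceeds a constant $R$ with probability at most $2q/R$.

For $j\ne j'$, consider the event that $Y\le R$ and the projections of $\Lambda(u_j,j)$ and $\Lambda(u_{j'},j')$ to $v$ intersect. Its probability is at most $R^2\kappa$. To see this, label each $u$ by a random member of $\Lambda(u,j)$. Label each $v$ by projecting a random member of $\Lambda(u',j')$, for a random neighbor $u'$. Use arbitrary labels when a set is empty. The expected fraction of satisfied edges is at least $R^{-2}$ times the probability in question.

If the projections are pairwise disjoint, a symbol $(v,c)$ occurs exactly when one of at most $Y$ equations holds. These equations concern distinct arguments of $z$. For uniform $z$, this has probability at most $1-(1-1/q)^Y$. By Jensen's inequality, the coverage is at most
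$$1-(1-1/q)^{sq}+2q/R+q^2R^2\kappa.$$
Choosing $q$, then $R$, and then $\kappa$ gives (ii). $\square$

Let $\alpha=0.7680\ldots$ be the positive solution of $e^{-\alpha}=2(1-\alpha)$.

*Theorem 2:* Consider switchboxes with weighted multiterminal nets, with $k$ part of the input.

(a) For every $\varepsilon>0$, it is NP-hard to find a $k$-planar set of weight at least $(\alpha+\varepsilon)W_k^*$.

(b) For every $t$ with $1\le t<1+1/e$, there is an $\varepsilon>0$ for which it is NP-hard to find a $\lfloor tk\rfloor$-planar set of weight at least $(1-\varepsilon)W_k^*$.

*Proof:* Start from Lemma 10 with a sufficiently small error $\varepsilon'$. Give each position its own stretch of the boundary, containing terminals
$$l_1<\dots<l_k<r_1<\dots<r_k.$$
For each symbol $c$, create a *symbol net* $\{l_c,r_c\}$ of weight $1/(kT)$. For each word, create a *word net* of weight $W/k$, where $W>0$ is chosen below. At a position where the word has symbol $c$, its net has one terminal just before $l_c$ and one just after $r_c$.

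Symbol nets cross exactly when they belong to the same position. At each position, a word net crosses every symbol net except that of its own symbol. Any two word nets cross. Indeed, both have a terminal in each of three disjoint intervals: the two halves of the first stretch and the first half of the second.

In case (i), $W_k^*\ge1+W$. In case (ii), consider at most $tk$ layers, of which $sk$ contain a word net. These layers have word weight $sW$ and together cover symbol weight at most $1-e^{-s}+\varepsilon'$. Each other layer has weight at most $1/k$. The total is therefore at most
$$sW+1-e^{-s}+(t-s)+\varepsilon'.$$
Take $W=1-e^{-\gamma}$, or a sufficiently close rational number. The expression is concave in $s$ and is maximized at $s=\gamma$, where it equals
$$t+W-\gamma e^{-\gamma}+\varepsilon'.$$

For (a), take $t=1$ and $\gamma=\alpha$. Then $1+W=2\alpha$, and the bound is $\alpha(1+W)+\varepsilon'$. For (b), take $\gamma=1$. The bound is then $(1+W)-(1+1/e-t)+\varepsilon'$. $\square$

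In case (ii) the bound holds for every feasible output. So a randomized polynomial-time algorithm achieving either guarantee in expectation would imply NP = RP.

## VI. CONCLUSIONS AND FUTURE EXTENSIONS

For switchboxes and channels with large $k$, about $2k$ layers recover all but a vanishing fraction of the $k$-layer optimum. For multiterminal nets, the least factor with this property lies between $1+1/e$ and $2$, unless NP = RP. Determining it is open, as is the best ratio attainable with exactly $k$ layers.

The result is asymptotic. The constant $k_0$ is very large, and we have not tried to optimize the exponent $1/19$. For small numbers of layers, iterative peeling remains the appropriate method. It would also be of interest to treat regions with interior blocks, and to prove lower bounds for two-terminal nets.

*Historical Note:* Several ingredients come from earlier work. Assigning a net to the first pillar in its span, and choosing pillars so that few earlier colors reach a segment, follow the coloring arguments of [6], [7], and [14]. The random offsets $\theta_i$ are an instance of shifting [15]. Rounding by repeated halving is classical in discrepancy theory [16]. Breaking long alternating cycles to obtain concentration for matchings appears in [17]–[19]. Those methods give up some edges, whereas Lemma 5 preserves flow conservation by using spare paths. Lemma 10 is a variant of the construction in [13].
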